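# A Worst-Case Separation between Conic and Quadratic Trust Region Methods with Exact Hessians for Convex Optimization

Claude

*Autonomous unpublished manuscript*

We compare conic and quadratic trust region methods that use exact Hessians and exact subproblem solutions, on convex functions with an $M$-Lipschitz Hessian. Let $K=MD^3/\varepsilon$, where $D$ bounds the distance from any point of the initial level set to a minimizer. Given $M$, $D$, and any fixed $\sigma\in(0,1)$, a randomized monotone conic method with $\|\alpha_k\|\Delta_k\le\sigma$ reaches accuracy $\varepsilon$ in $O(K^{1/3}\ln^4K)$ expected trial steps. For quadratic models we construct a function, of dimension growing with $K$, on which every sequence of radii needs $\Omega((K/\ln^2K)^{4/11})$ accepted steps. This holds under the monotone ratio test and under weighted-average nonmonotone tests with fixed parameters. With these tests, no radius rule can match the conic model, even with complete knowledge of the objective. If the iterates are only required to stay in the initial level set, quadratic models need $\Omega((K/\ln^2K)^{1/3})$ steps, which still exceeds the oracle complexity $K^{2/7}$.

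## 1. Introduction

Our subject is the problem

$$\min_{x\in R^n}f(x),\tag{1}$$

where $f$ is convex, with gradient $g$, Hessian $H$, and minimum value $f^*$. At the iterate $x_k$, a Newton trust region method [1] takes as its trial step a solution $s_k$ of

$$\min\ q_k(s)=g_k^Ts+\tfrac12s^TH_ks,\qquad\text{s.t. }\|s\|\le\Delta_k.\tag{2}$$

Let $\mathrm{Pred}_k$ be the decrease of the model, and let $k$ count accepted steps. A step is accepted only if

$$R_k-f(x_k+s_k)\ge\eta\,\mathrm{Pred}_k,\tag{3}$$

where $\eta\in(0,1)$ is fixed. Monotone methods use $R_k=f_k$. Nonmonotone methods use the largest of several recent values [2], or one of the weighted averages [3–5]

$$R_k=\max\Big\{f_k,\ \sum_{r=0}^{m(k)-1}\omega_{kr}f_{k-r}\Big\},\qquad \omega_{kr}\ge\omega,\quad\sum_r\omega_{kr}=1,\tag{4}$$

$$R_0=f_0,\qquad R_{k+1}=(1-\omega_k)R_k+\omega_kf_{k+1},\qquad\omega\le\om_k\le1.\tag{5}$$

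Here $\omega>0$ and $1\le m(k)\le k+1$. Adaptive methods [6, 7] compute $\Delta_k$ from derivative information.

Davidon [8] introduced conic models, which lead to the subproblem [9, 10]

$$\min\ \varphi_k(s)=\frac{g_k^Ts}{1-\alpha_k^Ts}+\frac12\frac{s^TH_ks}{(1-\alpha_k^Ts)^2},\qquad\text{s.t. }\|s\|\le\Delta_k.\tag{6}$$

The horizontal vector $\alpha_k$ is commonly restricted by

$$\|\alpha_k\|\Delta_k\le\sigma<1.\tag{7}$$

Cui [4] combined the conic model, condition (7), the rule (4), and an adaptive radius driven by past ratios. That paper studies global and superlinear convergence and reports savings over quadratic models. It leaves a basic question open. Does the conic model give an advantage that a better radius rule could not also give?

We answer this question in terms of worst-case complexity. Suppose that $H$ is $M$-Lipschitz and that the initial level set lies within distance $D$ of a minimizer. We seek $x$ with $f(x)-f^*\le\varepsilon$, and put

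$$K=MD^3/\varepsilon.\tag{8}$$

Cubic regularization, regularized Newton methods, and suitable trust region methods need $O(K^{1/2})$ iterations, up to logarithms [11–13]. With momentum or extrapolation, $K^{1/3}$ [14, 15] and $K^{2/7}$ [16, 17] are attainable. Trust region subproblems can be used at the extrapolated points [18]. The order $K^{2/7}$ is optimal for deterministic second-order methods [19].

To our knowledge, no larger lower bound has been published for arbitrary radius rules. Such a bound is not obvious, since step sizes alone accelerate gradient descent [20]. The recent lower bounds for gradient descent in [21, 22] concern predetermined schedules, whereas a radius rule can observe the function and reject steps.

We prove three results.

1. For each fixed $\sigma\in(0,1)$, a randomized monotone method based on (6) and (7), with $M$ and $D$ known, needs $O(K^{1/3}\ln^4K)$ expected trial steps (Theorem 10).
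2. There is a function, in a dimension growing with $K$, on which every method based on (2) and (3) needs $\Omega((K/\ln^2K)^{4/11})$ accepted steps. Here $R_k$ is monotone or is given by (4) or (5), and the radii are arbitrary (Lemma 11 and Theorem 15).
3. For any acceptance rule that keeps the iterates in the initial level set, the corresponding lower bound is $\Omega((K/\ln^2K)^{1/3})$ (Theorem 15).

Since $4/11>1/3$, the first two results separate the models by a power of $K$. The conic rate does not improve on general momentum methods. Its significance is that it is achieved inside the trust region framework, with an arbitrarily small fixed $\sigma$.

Several ingredients have precedents. Our aggregate gradient follows Wolfe's conjugate subgradient method [23], and its linearization error is used as in bundle methods [24]. Random sampling along a step appears in nonsmooth optimization [25]. The lower bound uses one-sided Huber-type terms, as in [21], and a maximum with graded offsets, as in the classical constructions of [26].

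Section 2 presents the conic method, and Section 3 bounds its complexity. Section 4 contains the lower bounds. Section 5 states the conclusions and their limits.

## 2. Algorithm Description

We drop the iteration index. For a vector $s$, put $p=g+Hs$. If $p^Ts<0$, define

$$\Delta=\|s\|,\qquad\alpha=\frac{s}{\|s\|^2}-\frac{p}{p^Ts}.\tag{9}$$

Lemma 5 shows that $s$ solves (6) for these data whenever the angle between $s$ and $-p$ is small. We may therefore prescribe the steps and recover the radii and horizontal vectors from (9).

The method uses a large absolute constant $L$ and the parameters

$$\ell=\ln(2+K),\qquad\beta=c_1\sigma^2,\qquad\delta=c_2\beta/\ell,\tag{10}$$

where $c_1,c_2>0$ are small absolute constants.

The method works in *stages*, each of which halves the gradient norm. If a stage starts with $\|g\|=2\gamma$, we measure lengths in units of $(\delta\gamma/M)^{1/2}$ and gradients in units of $\gamma$. This scaling preserves (3), (6), and (7). In the new units, $\|g\|=2$ at the start and $H$ is $\delta$-Lipschitz. Put

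$$\hat D=D\,(M/(\delta\gamma))^{1/2},\qquad h=\max\{1,(\delta^2\hat D)^{1/3}\}.\tag{11}$$

Each stage consists of *rounds*. A round has a base point $\bar x$ and an aggregate gradient $v$ with $\|v\|\le2$. Its iterates are written as $x=\bar x-tv+u$, with a time $t$ and an offset $u$. Define

$$\begin{aligned}F(x)&=f(x)-f(\bar x)-v^T(x-\bar x),\\ G(t,u)&=F(\bar x-tv+u)+\tfrac12\|u\|^2,\\ \kappa(x)&=v^T(v-g(x)).\end{aligned}\tag{12}$$

The partial derivatives of $G$ are $G_t=\kappa$ and $G_u=g-v+u$.

The *tracking step* of duration $\tau$ moves from $(t,u)$ to $(t+\tau,u^+)$, where

$$u^+=u-(H+I)^{-1}(g-v+u-\tau Hv),\qquad s=-\tau v+u^+-u.\tag{13}$$

Thus $u^+$ minimizes, at time $t+\tau$, the second-order Taylor polynomial of $G$ about $(t,u)$. Substitution gives

$$p=g+Hs=v-u^+.\tag{14}$$

**Algorithm 1** (conic trust region method with an aggregate gradient).

*Step 0.* Given $x=x_0$, $M$, $D$, $\varepsilon$, and $\sigma$, replace $x$ by $x+s$, where $(H+M\|s\|I)s=-g$.

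*Step 1 (new stage).* In the original units, stop if $\|g\|\le\varepsilon/D$. Otherwise set $\gamma=\|g\|/2$, pass to the units of the new stage, and set $v=g$.

*Step 2 (new round).* Set $\bar x=x$, $t=0$, and $u=0$.

*Step 3 (short step).* Compute (13) with $\tau=1$. If $\|v\|\ge1/2$ and $\|u^+\|\le5\sqrt\beta$, accept this step and go to Step 4. Otherwise accept the solution of (2) with $\Delta=\min\{3,\|(H+I)^{-1}g\|\}$, and go to Step 6.

*Step 4.* If $t\ge h$, or $\kappa(x)\ge\delta/(8h)$, or $F(x)\le-\delta/4$, go to Step 6.

*Step 5 (long steps).* Set $t_0=t$ and try tracking steps in succession. The first has $\tau=L$. Each later one has $\tau=\xi(t-t_0)/L$, where $\xi$ is drawn independently and uniformly from $[1,2]$. Discard a step without evaluating $f$ if $\|u^+\|>\sqrt\beta$. Otherwise accept it if

$$G(t+\tau,u^+)\le\beta,\qquad f(x)-f(x+s)\ge\tfrac12\mathrm{Pred}.\tag{15}$$

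Return to Step 3 as soon as a step is not accepted or $t\ge h$.

*Step 6.* If $\|g\|\le1$, go to Step 1. Otherwise replace $v$ by the shortest vector on the segment $[v,g]$ and go to Step 2.

*Remark 2.* The objective is evaluated only at $x_0$ and at solutions of (6) centered at the current iterate. Tracking steps use the data (9), and all other steps use $\alpha=0$. Each tracking step requires one linear solve.

*Remark 3.* The horizontal vector steers the step toward the direction $-v$, which carries the memory of the method. The random factor $\xi$ makes it unlikely that a step ends on a narrow spike of curvature.

## 3. Convergence Analysis

**Assumption 4.** (i) The function $f$ is convex and twice continuously differentiable on $R^n$, and $\|H(x)-H(x')\|\le M\|x-x'\|$. (ii) There is a minimizer $x^*$ such that $\|x-x^*\|\le D$ whenever $f(x)\le f(x_0)$. (iii) $K\ge1$.

Below, $C$ and the constants in $O(\cdot)$ are absolute. In the lemmas they do not depend on $L$, $c_1$, or $c_2$. We first fix $L$ large, then $c_1$ small, and finally $c_2$ small. Lemmas 6–9 use Assumption 4 and the units of one stage.

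**Lemma 5.** *Suppose that $p^Ts<0$ and that the angle between $s$ and $-p$ has tangent at most $\sigma$. Then the data (9) satisfy (7), $s$ is the unique solution of (6), and*

$$\mathrm{Pred}=-q(s)=-p^Ts+\tfrac12s^THs.\tag{16}$$

*Proof.* We have $\alpha^Ts=0$, which gives (16). Moreover, $\|\alpha\|^2\Delta^2=\|p\|^2\|s\|^2/(p^Ts)^2-1$ is the squared tangent of the angle.

Let $\|d\|\le\Delta$ and $\tilde d=d/(1-\alpha^Td)$. Since $q$ is convex and $\nabla q(s)=p=(p^Ts)(s/\Delta^2-\alpha)$,

$$\varphi(d)-\varphi(s)=q(\tilde d)-q(s)\ge p^T(\tilde d-s)=(-p^Ts)\,\frac{1-s^Td/\Delta^2}{1-\alpha^Td}.$$

The last expression is positive unless $d=s$. □

For a given round, put $\psi(t)=\min_uG(t,u)$. This function is finite and convex. We shall also use the following consequence of Taylor's formula: if $\|s\|\le3$, then

$$g(x+s)=p+r,\qquad\|r\|\le4.5\,\delta.\tag{17}$$

**Lemma 6.** *Whenever a tracking step is computed,*

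$$\|u\|\le\sqrt\beta,\qquad G(t,u)\le\beta.\tag{18}$$

*Whenever Step 5 is entered,*

$$\|u\|^2\le2\delta,\qquad G(t,u)\le\delta/4,\qquad|\psi|\le\delta\ \text{ on }[0,t].\tag{19}$$

*Proof.* The bounds (18) hold at the start of a round and after each accepted long step. They also follow from (19). By induction, it suffices to derive (19) from (18) at the preceding short step.

That step is a tracking step with $\|s\|\le2+6\sqrt\beta\le3$. By (14) and (17), $G_u=r$ at the new point $(t,u)$. None of the conditions in Step 4 holds there. The function $G-\frac12\|u\|^2$ is jointly convex. Hence, for $0\le t'\le t$ and all $u'$,

$$\begin{aligned}G(t',u')&\ge G(t,u)+\kappa\,(t'-t)+r^T(u'-u)+\tfrac12\|u'-u\|^2\\&\ge G(t,u)-\delta/4+\tfrac14\|u'-u\|^2.\end{aligned}\tag{20}$$

Taking $(t',u')=(0,0)$ gives $G(t,u)+\frac14\|u\|^2\le\delta/4$. Since $G(t,u)\ge F(x)>-\delta/4$, the first two claims follow. By (20), $\psi\ge-\delta/2$ on $[0,t]$. By convexity, $\psi\le\max\{\psi(0),\psi(t)\}\le\delta/4$ there. □

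**Lemma 7.** *Every evaluated step solves (6) with data satisfying (7). Every accepted step satisfies (3) with $R_k=f_k$ and $\eta=1/2$. An accepted tracking step decreases $f$ by at least $\tau/10$.*

*Proof.* An evaluated tracking step has $\|v\|\ge1/2$ and $\tau\ge1$. By (13), (14), and (18), both $p$ and $-s/\tau$ lie within $6\sqrt\beta$ of $v$. For small $c_1$, Lemma 5 applies and $\mathrm{Pred}\ge-p^Ts\ge\tau/5$.

Long steps satisfy the ratio test by (15). Both kinds of short step have $\|s\|\le3$ and $\mathrm{Pred}\ge-p^Ts\ge\frac12\|s\|^2$. Their Taylor error is at most $\delta\|s\|^3/6\le\delta\,\mathrm{Pred}$, so they also satisfy the test.

In Step 0, in the original units, $s$ solves (2) with $\Delta=\|s\|$. Here $\mathrm{Pred}\ge M\|s\|^3$, and the Taylor error is at most $M\|s\|^3/6$. □

We next bound the number of rounds. This bound holds for every outcome of the random choices.

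**Lemma 8.** *A stage contains at most $C\delta^{-1}(\hat D/h+h^2/\delta^2)$ rounds.*

*Proof.* Consider a completed round that does not end the stage. We claim that $F\le12$ at its final point and that at least one of the following holds:

- (I) the round decreases $f$ by at least $h/10$;
- (II) at the final point, $\kappa\ge\delta/(8h)$ and $\|g-v\|\le6$;
- (III) at the final point, $F\le-\delta/4$.

Let $s$ be the last step, let $x^+$ be its endpoint, and put $z=g(x^+)-v$. By convexity and (18),

$$F(x^+)\le\beta+z^Ts.\tag{21}$$

*Case 1: $s$ is a tracking step.* Then $\|z\|\le1$ by (14) and (17), so $F(x^+)\le4$. The claim follows from Step 4 and Lemma 7.

*Case 2: $s$ solves (2) and $\|(H+I)^{-1}g\|>3$.* Then $\|s\|=3$ and $p=-\lambda s$ with $\lambda>1$. Hence $z^Ts\le-9+6+14\delta$, and (III) holds.

*Case 3: $s$ solves (2) and $s=-(H+I)^{-1}g=-p$.* Then $\|z\|\le6$, so $\kappa(x^+)\le12$. We show that $\|z\|\ge2\sqrt\beta$. If $\|v\|<1/2$, this follows from $\|g(x^+)\|>1$. Otherwise the discarded tracking step had $\|u^+\|>5\sqrt\beta$, and (13) gives

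$$v-p=u^+-H(H+I)^{-1}u.$$

Thus $\|z\|\ge4\sqrt\beta-4.5\delta\ge2\sqrt\beta$. Since $s=-z-v+r$, (21) yields

$$F(x^+)\le\beta-\|z\|^2+\kappa(x^+)+27\delta\le\kappa(x^+)-2\beta.$$

If $\kappa(x^+)\ge\beta$, then (II) holds. Otherwise (III) holds. This proves the claim.

Assign each such round to one of its types, and let $N_1,N_2,N_3$ be the counts. At the start of the stage, $f-f^*\le2\hat D$. Hence $N_1\le20\hat D/h$.

Step 6 never increases $\|v\|$. After a round of type (II), the point $v+(\kappa/36)z$ lies on the segment used in Step 6. So $\|v\|^2$ falls by at least $\kappa^2/36$, and $N_2\le Ch^2/\delta^2$.

To bound $N_3$, we maintain an affine minorant of $f$ with slope $v$. Initially it is the tangent plane. In Step 6 we combine it with the current tangent plane, using the weights that define the new $v$. Let $e\ge0$ be the gap between $f$ and this minorant at the current iterate. Initially $e=0$. A round changes $e$ by its final value of $F$, and Step 6 does not increase $e$. Therefore $N_3\delta/4\le12(N_1+N_2)$. □

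It remains to show that each round is short. For a given round, let

$$T=\sup\{t\in[0,h]:\ |\psi|\le\delta\text{ on }[0,t]\}.$$

This number is determined at the start of the round. By (19), Step 5 is entered only at times $t_0\le T$.

**Lemma 9.** *Suppose that Step 5 is entered at a time $t_0$ with $T-t_0\ge3L$. Conditionally on the past, with probability at least $1/2$ it reaches a time $t\ge t_1:=t_0+(T-t_0)/3$.*

*Proof.* We find a segment along which $G$ is almost constant. We then show that the iterates stay near it.

*(1) The reference segment.* Let $u_0$ be the offset at time $t_0$, and let $u_T$ minimize $G(T,\cdot)$. Convexity of $G-\frac12\|u\|^2$ gives

$$-\delta\le G(T/2,u_T/2)\le\tfrac12G(0,0)+\tfrac12G(T,u_T)-\tfrac18\|u_T\|^2,$$

so $\|u_T\|^2\le12\delta$. Let $\bar u$ be the affine function with $\bar u(t_0)=u_0$ and $\bar u(T)=u_T$. Put $\Gamma(t,y)=G(t,\bar u(t)+y)$. This function is convex, and for $t\in[t_0,T]$,

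$$\Gamma(t,y)\ge-\delta,\qquad\Gamma(t,0)\le\delta,\qquad\|\bar u(t)\|^2\le12\delta.\tag{22}$$

Write $a_t=\Gamma_y(t,0)$ and $A_t=\Gamma_{yy}(t,0)\succeq I$. For $\|y\|\le1$, Taylor's formula gives

$$\Gamma=a_t^Ty+\tfrac12y^TA_ty+O(\delta),\qquad\Gamma_y=a_t+A_ty+O(\delta),\qquad\Gamma_{yy}=A_t+O(\delta).\tag{23}$$

Take $y$ in the direction $-A_t^{-1}a_t$ with $y^TA_ty=\delta$. Since $\Gamma\ge-\delta$, we obtain

$$a_t^TA_t^{-1}a_t\le C\delta.\tag{24}$$

Now let $t'=(1-\theta)t+\theta t''$, where $t,t''\in[t_0,T]$ and $0\le\theta\le1/2$. For a unit vector $y$,

$$\Gamma(t',\pm(1-\theta)y)\le(1-\theta)\Gamma(t,\pm y)+\theta\,\Gamma(t'',0).$$

Add these two inequalities, and use (23) and $A_t\succeq I$. The result is

$$A_{t'}\preceq(1+2\theta+C\delta)A_t.\tag{25}$$

*(2) A condition for acceptance.* Consider a tracking step from an iterate $(t,y)$, with $t+\tau\le T$. By (18) and (22), $\|y\|\le1$. Write $|y|^2=y^TA_ty$. The Taylor characterization of (13) is unaffected by our affine change of variables. Hence

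$$y^+=y_0-\tau\,\Gamma_{yy}^{-1}\Gamma_{ty},\qquad y_0=y-\Gamma_{yy}^{-1}\Gamma_y,\tag{26}$$

with all derivatives taken at $(t,y)$. By (23) and (24), $|y_0|^2\le C\delta$. Since $\nabla^2\Gamma\succeq0$, we also have $|\Gamma_{yy}^{-1}\Gamma_{ty}|^2\le C\,\Gamma_{tt}$.

We claim that, for a small absolute constant $c_0$, the step is accepted whenever

$$A_{t+\tau}\preceq2A_t,\qquad\delta+\tau^2\Gamma_{tt}(t,y)\le c_0\beta.\tag{27}$$

Under (27), $|y^+|^2\le Cc_0\beta$. Then (22)–(24) give $\|u^+\|^2\le\beta$ and $G(t+\tau,u^+)\le\beta$.

For the ratio test, note that $|y|^2\le C\beta$ by (18), (23), and (24). The quantity $s^THs$ is at most the quadratic form of $\nabla^2\Gamma(t,y)$ at $(\tau,y^+-y)$, so $s^THs\le C\beta$. Also $|F|\le C\beta$ at both ends of the step. By (12)–(14) and (16), the actual and predicted decreases are both $\tau\|v\|^2+O(\tau\sqrt\beta)$. Thus (15) holds.

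*(3) The first step.* By (22), the second difference of $\Gamma(\cdot,0)$ at $t_0,t_0+1,t_0+2$ is at most $4\delta$. Hence $\Gamma_{tt}(t',0)\le4\delta$ for some $t'\in[t_0,t_0+2]$. The reference point $\bar x-tv+\bar u(t)$ moves at speed at most $3$, and $H$ is $\delta$-Lipschitz. Therefore

$$\Gamma_{tt}(t,y)\le CL\delta\qquad\text{for }t_0\le t\le t_0+L,\quad\|y\|\le1,\tag{28}$$

and $A_{t_0+L}\preceq2A_{t_0}$. For small $c_2$, (27) holds and the first step is accepted.

*(4) The random steps.* Let the iterate $(t,y)$ satisfy $t_0+L\le t<t_1$. Put

$$\rho=(t-t_0)/L,\qquad Q=\rho^2\Gamma_{tt}(t,y),\qquad B=\delta+Q,$$

and suppose that $Q\le c_0\beta/8$. Apply (25) with $t''=T$, and again with $t''=t_0$ and the roles of $t,t'$ exchanged. This gives

$$(1-C/L)A_t\preceq A_{t'}\preceq(1+C/L)A_t\qquad\text{for }t\le t'\le t+3\rho.\tag{29}$$

Hence (27) holds, and the step is accepted for every $\xi\in[1,2]$. By (26), its endpoint is $(t+\xi\rho,\ y_0+\xi y_1)$, where $|y_0|^2,|y_1|^2\le CB$.

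Differentiating $\rho\Gamma_t-y_1^T\Gamma_y$ along this line of endpoints gives

$$\int_1^2\rho^2\Gamma_{tt}\,d\xi=\Big[\rho\Gamma_t-y_1^T\Gamma_y\Big]_{\xi=1}^{\xi=2}+\int_1^2y_1^T\Gamma_{yy}y_1\,d\xi.\tag{30}$$

Put $E=\sqrt{\delta B}+B/L$. For $t\le t'\le t+3\rho$ and $|y'|^2\le CB$, equations (23), (24), and (29) give, at $(t',y')$,

$$\Gamma=\tfrac12|y'|^2+O(E),\qquad y_1^T\Gamma_y=y_1^TA_ty'+O(E),\qquad y_1^T\Gamma_{yy}y_1=|y_1|^2+O(E).$$

By the first estimate, the convex function $\Gamma(\cdot,y')$ varies by $O(E)$ on $[t,t+3\rho]$. So $\rho\Gamma_t=O(E)$ on $[t+\rho,t+2\rho]$. The two remaining terms on the right of (30) are $-|y_1|^2+O(E)$ and $|y_1|^2+O(E)$. Their leading parts cancel.

The next value of $\rho$ is at most $2\rho$, and $\sqrt{\delta B}\le L\delta+B/L$. For large $L$, the next value $Q^+$ of $Q$ therefore satisfies

$$\mathbb E[Q^+\mid\text{past}]\le CE\le\tfrac12Q+CL\delta.\tag{31}$$

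*(5) Conclusion.* Let $Q_j$ be the value of $Q$ before the $j$th random step. Set $Q_j=0$ if the time $t_1$ has already been reached or if an earlier $Q_i$ exceeded $c_0\beta/8$. By (28) and (31), $\mathbb EQ_j\le CL\delta$ for all $j$.

Each accepted random step multiplies $t-t_0$ by at least $1+1/L$. Since $\gamma>\varepsilon/(2D)$, we have $h\le(2K)^{1/6}$. So at most $CL\ell$ of the $Q_j$ are nonzero. By Markov's inequality, the probability that one of them exceeds $c_0\beta/8$ is at most

$$CL^2\ell\delta/\beta=CL^2c_2\le1/2.$$

Outside this event, every step is accepted until the time $t_1$ is reached. □

**Theorem 10.** *Suppose that Assumption 4 holds, and let $\sigma\in(0,1)$. For suitable absolute constants $L,c_1,c_2$, Algorithm 1 is a monotone conic trust region method satisfying (7). It stops almost surely at a point with $\|g\|\le\varepsilon/D$ and $f-f^*\le\varepsilon$. The expected number of trial steps, including rejected and discarded ones, is at most*

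$$C\,\sigma^{-6}K^{1/3}\ln^4(2+K),\tag{32}$$

*where $C$ is an absolute constant.*

*Proof.* The first assertion is Lemma 7. At termination, $f-f^*\le\|g\|D\le\varepsilon$.

Consider successive entries to Step 5 in one round. The quantity $T-t_0$ is nonnegative at each entry and falls by at least $1$ between entries. While it is at least $3L$, Lemma 9 shows that it falls by a third, or the round ends, with conditional probability at least $1/2$. The expected number of entries is therefore $O(\ell)$. Each entry uses $O(\ell)$ trials. Thus a round uses $O(\ell^2)$ trials in conditional expectation.

By Lemma 8 and (11), the number of rounds in a stage is at most

$$C\big(\hat D^{2/3}\delta^{-5/3}+\delta^{-3}\big)=C\big((MD^2/\gamma)^{1/3}\delta^{-2}+\delta^{-3}\big).$$

Step 0 has $\|s\|\le2D$, so afterwards $\|g\|\le\frac32M\|s\|^2\le6MD^2$. All stages therefore have $\varepsilon/(2D)<\gamma\le3MD^2$, and $\gamma$ at least halves between stages. Summing over the stages bounds the expected number of trials by

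$$C\ell^2\big(K^{1/3}\delta^{-2}+\ell\,\delta^{-3}\big)\le C\big(\sigma^{-4}K^{1/3}\ell^4+\sigma^{-6}\ell^6\big).$$

Since $\ell^2\le CK^{1/3}$, this proves (32). □

## 4. Lower Bounds for Quadratic Models

Call $\{x_k\}$ a *quadratic trust region sequence* if $x_{k+1}=x_k+s_k$, where $s_k$ solves (2) for some $\Delta_k>0$. Then

$$(H_k+\lambda_kI)s_k=-g_k\qquad\text{for some }\lambda_k\ge0.\tag{33}$$

Rejected steps are not counted, and nothing is assumed about how the radii are found. Exact steps of cubic regularization and of regularized Newton methods are included. The auxiliary notation below is independent of Sections 2 and 3.

The stronger lower bound uses only one property of the acceptance test:

$$\sum_k\mathrm{Pred}_k\le C_0\,(f(x_0)-f^*).\tag{34}$$

**Lemma 11.** *The test (3) implies (34) with $C_0=1/\eta$ when $R_k=f_k$. It implies (34) with $C_0=1/(\eta\omega)$ when $R_k$ is given by (4) or (5).*

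*Proof.* Put $P_k=\eta\,\mathrm{Pred}_k$ and $P_{-1}=0$. The monotone case telescopes. Under (5), $f^*\le R_{k+1}\le R_k-\omega P_k$, which also telescopes.

Under (4), we follow [4, Lemma 9] and prove by induction that

$$f_k\le f_0-\omega\sum_{j\le k-2}P_j-P_{k-1}.$$

Insert these bounds for $f_k,\dots,f_{k-m(k)+1}$ into the average in (4). If $j\ge k-m(k)$, the coefficient of $-P_j$ is at least $\omega_{k,k-1-j}\ge\omega$. For smaller $j$ it equals $\omega$. Thus $R_k\le f_0-\omega\sum_{j\le k-1}P_j$, and (3) completes the induction. □

The hard function has a valley with $m$ bends. A step that passes several bends violates several constraints. A smooth maximum brings these violations into the model only one at a time. While any violation remains, a long step drives auxiliary variables into walls that the current Hessian does not detect.

We first construct the smooth maximum. Let $w$ be a large integer and put $\nu=3+\lceil\ln(w+1)\rceil$. For $a\in R^w$, set $a_0=0$ and define

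$$S(a)=1-\frac1\nu+\min_t\Big\{t+\frac1\nu\sum_{i=0}^w(a_i-t)_+^\nu\Big\}.\tag{35}$$

At the minimizing $t$, put $b_i=(a_i-t)_+$, $\pi_i=b_i^{\nu-1}$, and $d_i=(\nu-1)b_i^{\nu-2}$. Call the index $i$ *active* if $b_i>0$.

**Lemma 12.** *The function $S$ is convex and nonnegative. It vanishes if $a_i\le-1$ for all $i\ge1$. Its Hessian is $C\nu^2$-Lipschitz. An active index satisfies $a_i>\max_{0\le j\le w}a_j-1$. Moreover, $\sum_{i=0}^w\pi_i=1$, and for $e\in R^w$, with $e_0=0$,*

$$\partial_iS=\pi_i,\qquad(\nabla^2S\,e)_i=d_i(e_i-\bar e),\qquad\bar e=\frac{\sum_{j=0}^wd_je_j}{\sum_{j=0}^wd_j}.\tag{36}$$

*Proof.* Partial minimization preserves convexity. Dropping the terms with $i\ge1$ gives $S\ge0$, with equality in the stated case.

The minimizing $t$ is the unique root of $\sum b_i^{\nu-1}=1$. Hence $b_i\le1$ and $t\ge\max_ja_j-1$. By the implicit function theorem, $t$ is a $C^2$ function of $a$, with directional derivative $\bar e$. Differentiation gives (36) and

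$$D^3S[e,e,e]=(\nu-1)(\nu-2)\sum_{i=0}^wb_i^{\nu-3}(e_i-\bar e)^3.$$

Here $|e_i-\bar e|\le2\|e\|$. Hölder's inequality gives $\sum b_i^{\nu-3}\le(w+1)^{2/(\nu-1)}\le8$. □

Let $q\ge2$ be even, and put $m=qw$ and $\theta=1/(4w)$. Divide $\{1,\dots,m\}$ into the blocks $I_j=\{(j-1)w+1,\dots,jw\}$. Define

$$\chi(t)=\begin{cases}0,&t\le0,\\ t^3-t^4/2,&0\le t\le1,\\ t-1/2,&t\ge1.\end{cases}$$

For $x=(u,y,z)\in R^{3m}$, let

$$\begin{aligned}f(x)={}&\sum_{i=1}^m\big[\theta\chi(u_i)+(-u_i)_+^3+(u_i-m)_+^3\big]+\sum_{i=1}^m\big[\theta\chi(y_i)+(|y_i|-m)_+^3\big]\\&+\sum_{i=1}^m\big[(z_i)_+^3+(-z_i-w)_+^3\big]+\sum_{j=1}^qS\big((z_i-y_i-1)_{i\in I_j}\big).\end{aligned}\tag{37}$$

The starting point has $u_i=y_i=i$ and $z_i=0$.

Every term is convex and nonnegative, and $f(0)=0$. Each variable occurs in a bounded number of terms, so $H$ is $C\ln^2w$-Lipschitz. We have $f(x_0)=\theta m^2$. On the initial level set, every coordinate has modulus at most $m+m^{2/3}\le2m$. We may thus take

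$$M=C\ln^2w,\qquad D=4m^{3/2},\qquad\varepsilon=\theta m^2/5.\tag{38}$$

For a quadratic trust region sequence, define the times $T_0=0$ and $T_{k+1}=T_k+\tau_k$, where $\tau_k=\theta/\lambda_k$.

**Lemma 13.** *As long as $T_k\le m/2$, we have $\lambda_k>0$ and $f(x_k)>\varepsilon$. Each index $i\ge T_k+1$ satisfies $u_i=y_i=i-T_l$ and $z_i=0$ at $x_l$, for $l=k$ and $l=k+1$.*

*Proof.* We use induction on $k$. At $x_k$, such an index has $1\le u_i=y_i\le m$ and $z_i=0$, and it is inactive. The gradient components for $(u_i,y_i,z_i)$ are $(\theta,\theta,0)$, and the corresponding rows of $H_k$ vanish.

The index $m$ is of this kind, so (33) forces $\lambda_k>0$. Equation (33) then gives the coordinates at $x_{k+1}$. Finally,

$$f(x_k)\ge2\theta\sum_{i>m/2}\big(i-\tfrac m2-\tfrac12\big)=\theta m^2/4>\varepsilon.\qquad\square$$

Suppose that $f(x_N)\le\varepsilon$. Let $N'\le N$ be the first index with $T_{N'}>m/2$. From now on, only the steps $k<N'$ are considered.

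For $j\le q/2$, call the interval $W_j=((j-1)w,jw)$ a *window*. Step $k$ *meets* $W_j$ if $(T_k,T_{k+1})$ intersects it. The step is *long* if $\tau_k\ge w/10$. Let $\zeta_i$ be the value of $-z_i-w$ at the first of $x_0,\dots,x_{N'}$ at which this value is positive. Put $\zeta_i=0$ if there is no such iterate.

**Lemma 14.** *Suppose that no long step meets $W_j$ and that $\sum_{i\in I_j}\zeta_i\le w^2$. Then at least $w/10$ steps meet $W_j$.*

*Proof.* We consider only the steps meeting $W_j$ and the indices $i\in I_j$. Write $a_i=z_i-y_i-1$.

*(1) The motion of the variables.* We show by induction that

$$z_i\le0,\qquad y_i\ge-w.\tag{39}$$

By Lemma 13, this holds before the first of these steps.

Suppose that $i$ is inactive. Then $y_i$ and $z_i$ each take a one-dimensional regularized Newton step. A nonpositive $y_i$ does not move. A positive $y_i$ decreases by at most $\tau_k+\frac12(y_i-m)_+$, so it stays above $-w$. If $z_i\in[-w,0]$, it does not move. If $z_i<-w$, it increases by less than half of its distance to $-w$, so it remains below $-w$.

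Suppose that $i$ is active. Then $a_i>-1$, and (39) gives

$$-w\le y_i<z_i\le0.\tag{40}$$

Thus only $S$ contributes to the first and second derivatives in $y_i$ and $z_i$. Let $e_i$ be the change in $a_i$ during the step, and put $\hat\pi_i=\pi_i+d_i(e_i-\bar e)$. By (33) and (36), $y_i$ changes by $\hat\pi_i/\lambda_k$ and $z_i$ changes by $-\hat\pi_i/\lambda_k$. So $e_i=-2\hat\pi_i/\lambda_k$. With $\mu_i=1+2d_i/\lambda_k$, we obtain

$$\hat\pi_i=\frac{\pi_i-d_i\bar e}{\mu_i},\qquad\bar e\,\Big(d_0+\sum_{i\in I_j}\frac{d_i}{\mu_i}\Big)=-\frac2{\lambda_k}\sum_{i\in I_j}\frac{d_i\pi_i}{\mu_i}.$$

Hence $\bar e\le0$ and $\hat\pi_i\ge0$. This preserves (39). For inactive indices we set $\hat\pi_i=0$.

*(2) Blocked steps.* Call a step *blocked* if some $a_i\ge1$ at its start, and *free* otherwise. In a blocked step, the index $0$ in (35) is inactive, so $\sum_{i\in I_j}\hat\pi_i=1$. The active $z_i$ therefore decrease by $1/\lambda_k$ in total.

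Each $z_i$ starts at $0$ and is nonincreasing until it first falls below $-w$. After that it stays below $-w$, and by (40) it is inactive for the rest of the window. Its total decrease is thus at most $w+\zeta_i$. It follows that

$$\sum_{k\text{ blocked}}\tau_k\le\theta\sum_{i\in I_j}(w+\zeta_i)\le2\theta w^2=w/2.\tag{41}$$

*(3) Free steps.* Let step $k$ be free, and let $J_k$ be the number of $i\in I_j$ with $T_k+1\le i\le T_{k+1}-2$. The step covers a part of $W_j$ of length at most $J_k+4$.

By Lemma 13, these $J_k$ indices have $a_i=T_{k+1}-i-1\ge1$ at $x_{k+1}$. By part (1), each keeps this value until it first becomes active. Their values differ by at least $1$. By Lemma 12, at most one of them becomes active for the first time at any given iterate. Hence the steps $k+1,\dots,k+J_k$ are blocked, as far as they meet $W_j$.

Let $N_j$ be the number of steps meeting $W_j$. Summing over all free steps except the last, we get $\sum(1+J_k)\le N_j$. These steps therefore cover a length of at most $4N_j$. The last free step covers less than $w/10$. Together with (41), this gives

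$$w\le w/2+4N_j+w/10,$$

so $N_j\ge w/10$. □

**Theorem 15.** *There is an absolute constant $c>0$ with the following property. Let $C_0\ge1$, and let $M,D,\varepsilon>0$ be such that $K=MD^3/\varepsilon$ is sufficiently large in terms of $C_0$.*

*(a) There are a dimension $n$, a function $f$, and a point $x_0$ satisfying Assumption 4 for which every quadratic trust region sequence satisfying (34) and $f(x_N)-f^*\le\varepsilon$ has*

$$N\ge c\,C_0^{-1/11}\big(K/\ln^2K\big)^{4/11}.\tag{42}$$

*(b) There are $n$, $f$, and $x_0$ satisfying Assumption 4 for which every quadratic trust region sequence with $f(x_k)\le f(x_0)$ for all $k\le N$ and $f(x_N)-f^*\le\varepsilon$ has*

$$N\ge c\,\big(K/\ln^2K\big)^{1/3}.\tag{43}$$

*Proof.* We use (37) and (38). Call a window *good* if it satisfies the hypotheses of Lemma 14. A step that is not long meets at most two windows. So, if at least $q/4$ windows are good,

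$$N\ge\frac12\cdot\frac q4\cdot\frac w{10}=\frac m{80}.\tag{44}$$

We first measure the cost of a long step $k$. Put $\hat\tau_k=\min\{\tau_k,m/2\}\ge w/10$. For large $w$, at least $\hat\tau_k/4$ indices lie in $[T_k+1,\ T_k+\hat\tau_k/2]$. By Lemma 13, each has $u_i\ge1$ before the step and $u_i\le-\hat\tau_k/2$ after it. The sum of their terms $(-u_i)_+^3$ has zero value and gradient at $x_k$. At $x_{k+1}$ it is at least

$$\hat\tau_k^4/32\ge\hat\tau_kw^3/32000.\tag{45}$$

*(a)* Let $q$ be the largest even integer not exceeding $w^3/(2\cdot10^6C_0)$. By (33), $-g_k^Ts_k\le2\,\mathrm{Pred}_k$. Since $f(x_N)\le f(x_0)$, condition (34) gives

$$E:=\sum_{k<N}\big(f_{k+1}-f_k-g_k^Ts_k\big)\le2C_0\theta m^2=\tfrac12C_0q^2w.\tag{46}$$

Each convex term of (37) contributes nonnegatively to each summand of $E$.

A long step contributes at least the amount (45). It meets at most $\hat\tau_k/w+2\le21\hat\tau_k/w$ windows. So at most $672000\,E/w^4$ windows are met by long steps.

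The step in which $z_i$ first falls below $-w$ contributes $\zeta_i^3$ through the term $(-z_i-w)_+^3$. If $\sum_{i\in I_j}\zeta_i>w^2$, then $\sum_{i\in I_j}\zeta_i^3>w^4$ by Hölder's inequality. This happens for at most $E/w^4$ windows.

By (46), at most $10^6E/w^4\le q/4$ of the $q/2$ windows fail to be good. Hence (44) holds.

The data (38) have

$$K_w:=MD^3/\varepsilon=C\,w\,m^{5/2}\ln^2w.\tag{47}$$

Here $w$ is of order $(C_0m)^{1/4}$, so $K_w$ is of order $C_0^{1/4}m^{11/4}\ln^2w$. Choose the largest $w$ with $K_w\le K$. Consecutive values of $K_w$ have a bounded ratio, so (44) gives (42).

Finally, rescale $x$ and $f$ to obtain the prescribed $D$ and $\varepsilon$. The Lipschitz constant is then at most the prescribed $M$. Rescaling preserves quadratic trust region sequences and condition (34).

*(b)* Let $q=2w$, so that $f(x_0)=w^3$. Since $f(x_k)\le w^3$, every $\zeta_i$ is at most $w$. For $w>320000$, the bound (45) excludes long steps. All windows are therefore good, and (44) holds. Now $m=2w^2$, so $K_w$ is of order $m^3\ln^2w$. Choosing $w$ and rescaling as before gives (43). □

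The function in Theorem 15 is fixed before the radii are chosen. The bounds therefore hold for every outcome of a randomized rule. They also hold for radii optimized with complete knowledge of $f$.

**Corollary 16.** *Fix $\sigma$, $\eta$, and $\omega$. For all large $K$, there is a problem satisfying Assumption 4 with the following property. Consider any method that solves (2) exactly and accepts steps only under (3), with $R_k=f_k$, (4), or (5). The number of accepted steps it needs to reach accuracy $\varepsilon$ exceeds the expected number of trial steps of Algorithm 1 by a factor $\Omega(K^{1/33}/\ln^5K)$.*

*Proof.* Combine Lemma 11, Theorem 15(a), and Theorem 10, and note that $4/11-1/3=1/33$. □

## 5. Conclusions

On convex functions with a Lipschitz Hessian, conic models have a worst-case advantage over quadratic models built from the same exact Hessian. With any fixed bound $\sigma\in(0,1)$ on $\|\alpha_k\|\Delta_k$, a randomized monotone conic method needs $K^{1/3}$ expected trial steps, up to logarithms. Under monotone or weighted-average acceptance, every choice of radii for the quadratic model needs $K^{4/11}$ steps in the worst case, again up to logarithms.

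The results have several limits. The lower bounds use a growing dimension, exact Hessians, and exact solutions of (2). They do not cover quasi-Newton matrices or dogleg steps. For the maximum-type rule of [2], we prove only (43), which excludes the optimal order but gives no separation from (32). Algorithm 1 needs $M$ and $D$, and its horizontal vector comes from (9) rather than from the usual interpolation conditions. Its constants have not been optimized, and we make no claim about its numerical performance.

We have not determined the exact exponent for either model. In particular, it remains open whether a conic method satisfying (7) can attain the oracle complexity $K^{2/7}$.
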